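# Noise Aligns SignMuon: A Dimension-Free Convergence Threshold for the Polar Majority Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

SignMuon sends the entrywise signs of each worker's polar factor and steps along their majority vote. It trains well, but it can ascend on a linear objective, and its existing guarantees assume that the vote is aligned. We prove that the unmodified method converges when the gradient noise is Gaussian with an arbitrary positive definite row covariance and the entrywise signal-to-noise ratio of the vote is below an absolute constant. Its leading complexity term matches that of uncompressed Muon, with linear speedup in the number of workers. Momentum costs a logarithmic factor. The threshold is sharp up to a constant: beyond it, adding workers can turn convergence into divergence on a convex objective. Below it, signSGD with majority vote can need $\Omega(n)$ times as many iterations on $n\times n$ matrices. The main tool is an inequality, valid for every gradient and matrix shape, that compares the expected sign of a noisy polar factor with the expected polar factor itself.

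## 1 Introduction

Mishra et al. (2026) proposed SignMuon to bring the matrix updates of Muon (Jordan, 2024) within the one-bit budget of signSGD (Bernstein et al., 2018). In their pretraining experiments it outperforms the other signed optimizers tested. Their stationarity bounds require the vote to correlate positively with the gradient or the mean momentum. They verify this only for one worker with diagonal gradients.

The requirement can fail. Smirnova and Kravatskiy (2026) give a $4\times4$ gradient whose signed polar factor has negative inner product with it. Yet SignMuon nearly matches Muon in their experiments and beats their provably convergent alternatives. They leave open whether it has a guarantee under further conditions on the problem.

We give such a condition. Suppose first that the gradient noise is isotropic Gaussian with scale $\sigma$, and that $M$ workers vote without momentum. If every gradient entry is at most $c\sigma/\sqrt M$, the vote achieves Muon's expected descent, up to a known scale factor and a small relative error. If entries of size $C\sigma/\sqrt M$ are allowed, SignMuon can diverge. Both constants are absolute.

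The condition does not make the polar map approximately linear. An admissible $m\times n$ gradient can have singular values of order $\sqrt{m/M}$ times the spectral norm of the noise, and the polar map flattens them. Only the *sign* becomes linear. The polar factor of pure noise is uniformly distributed, so it acts as a dither. We show that enough of this dither survives an arbitrary signal, and we bound the total error by a log-determinant.

Section 3 fixes the model and Section 4 states the results. The appendices contain the proofs.

## 2 Related work

**Signed polar updates.** Wang et al. (2026) analyze the same direction in OLion. They assume that the singular vectors satisfy a diagonal-isotropy condition at every iterate. Smirnova and Kravatskiy (2026) obtain guarantees by changing the algorithm, applying error feedback before the polar map. Our hypotheses concern only the objective and the gradient oracle.

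**Muon under noise.** Tao et al. (2026) prove that uncompressed Muon has complexity $\Theta(L\Delta\epsilon^{-2}+L\Delta\nu^2\epsilon^{-4})$, where $\nu$ is the nuclear norm of the square root of the noise's row second-moment matrix. This is our benchmark. Xie (2026) and Chen et al. (2026) study the response of the unsigned polar map to noise.

**Dithering and rotations.** Linearization of a sign by Gaussian input goes back to Bussgang (1952). Our proofs also use the Brascamp–Lieb inequality on $SO(n)$ of Barthe et al. (2011), which extends that of Carlen et al. (2004), and the curvature criterion of Bakry and Émery (1985).

## 3 SignMuon and the noise model

### 3.1 The update

Let $W\in\mathbb R^{m\times n}$ with $2\le m\le n$. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise. The letters $c,C$ denote positive absolute constants.

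The number of workers $M$ is odd. Starting from $X_0^{(p)}=0$, with momentum $\beta\in[0,1)$, SignMuon computes

$$
X_{t+1}^{(p)}=\beta X_t^{(p)}+(1-\beta)G_t^{(p)},\qquad
\bar S_t=\operatorname{sign}\Big(\sum_{p=1}^M\operatorname{sign}\operatorname{polar}X_{t+1}^{(p)}\Big),\qquad
W_{t+1}=W_t-\eta\bar S_t .
$$

Section 4.5 covers the Newton–Schulz approximation of the polar factor.

### 3.2 Assumptions

**Assumption 1.** The objective satisfies $f(W_0)-\inf f\le\Delta$ and $\|\nabla f(W)-\nabla f(W')\|_*\le L\|W-W'\|_{\rm op}$, with $L,\Delta>0$.

**Assumption 2.** With $g_t=\nabla f(W_t)$, the oracle returns $G_t^{(p)}=g_t+\Sigma Z_t^{(p)}$. Here $\Sigma\in\mathbb R^{m\times m}$ is positive definite and the $Z_t^{(p)}$ are independent standard Gaussian matrices.

Define

$$
\sigma=\lambda_{\min}(\Sigma),\qquad \bar\sigma=\frac{\operatorname{tr}\Sigma}{n},\qquad
\sigma_\star=\frac{\sigma^2}{\sigma+\bar\sigma},\qquad \nu=\sqrt n\operatorname{tr}\Sigma,\qquad \tau=\frac{1+\beta}{1-\beta}.
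$$

We have $\sigma_\star\asymp\sigma$ whenever $\operatorname{tr}\Sigma=O(n\sigma)$. This includes isotropic noise, and also noise with a few directions $n$ times larger than the rest.

## 4 SignMuon theory

### 4.1 The vote reproduces the expected Muon update

Consider one round at a fixed gradient $g$. Let $Q=\operatorname{polar}(g+\Sigma Z)$, and let $\bar S$ be the majority vote of $M$ independent copies of $\operatorname{sign}Q$. Put

$$
\theta=\Sigma^{-1}g,\qquad \mathcal K=\frac n2\log\det\Big(I+\frac{\theta\theta^\top}{n}\Big).
$$

Let $\gamma_n=n\,\mathbb E|v_1|$ for $v$ uniform on $S^{n-1}$. Let $\alpha_M$ be the expected absolute value of a sum of $M$ independent uniform signs. Then $\sqrt{n/2}\le\gamma_n\le\sqrt n$ and $\sqrt{M/2}\le\alpha_M\le\sqrt M$.

**Theorem 1 (Sign–polar comparison).** *For every $g$ and every $\Sigma\succ0$,*

$$
\big\|\mathbb E\bar S-\alpha_M\gamma_n\,\mathbb EQ\big\|_1\le CM\mathcal K,
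\qquad
\mathbb E\|\bar S\|_{\rm op}^2\le32\,(5n+M\mathcal K).
$$

The first bound sums the errors over all $mn$ entries and still has an absolute constant. It is quadratic in small singular values of $\theta$ and logarithmic in large ones. The second bound shows that near stationarity the vote has spectral norm $O(\sqrt n)$, whereas Mishra et al. use the worst case $\sqrt{mn}$.

**Theorem 2 (Alignment).** *There is an absolute constant $C_0\ge1$ such that every $g\ne0$ satisfies $\langle g,\mathbb EQ\rangle>0$ and*

$$
\left|\frac{\langle g,\mathbb E\bar S\rangle}{\alpha_M\gamma_n\langle g,\mathbb EQ\rangle}-1\right|
\le C_0\,\frac{\sqrt M\,\|g\|_{\max}}{\sigma_\star}.
$$

Nothing is assumed about the rank, conditioning or singular vectors of $g$.

### 4.2 Stationarity below the threshold

Set $c_0=1/(2C_0)$. Momentum averages about $\tau$ gradients, so our condition is

$$
\sqrt{M\tau}\;\sup_W\|\nabla f(W)\|_{\max}\le c_0\,\sigma_\star. \tag{1}
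$$

**Theorem 3 (Convergence).** *Suppose Assumptions 1 and 2 and condition (1) hold.*

*(a) For $\beta=0$ and $\eta=\min\{\sqrt{\Delta/(LnT)},\ c\sigma_\star/(L\sqrt M)\}$, every $T\ge1$ satisfies*

$$
\frac1T\sum_{t<T}\mathbb E\|g_t\|_*^2\le C\nu\sqrt{\frac{L\Delta}{MT}}+C\,\frac{\operatorname{tr}\Sigma}{\sigma_\star}\,\frac{L\Delta}{T}.
$$

*(b) For fixed $\beta\in(0,1)$, let $k=\lceil(\log T)/(1-\beta)\rceil$ and $\eta=\sqrt{\Delta/(Ln(k+1)T)}$. As $T\to\infty$,*

$$
\frac1T\sum_{t<T}\mathbb E\|g_t\|_*^2\le C\nu\sqrt{\frac{L\Delta\log T}{MT}}+O\Big(\frac{\log^2T}{T}\Big),
$$

*where only the constant in the remainder depends on the problem parameters.*

By (a), the leading term in the number of rounds needed for nuclear-norm accuracy $\epsilon$ is $L\Delta\nu^2/(M\epsilon^4)$. This is the leading term of Tao et al. (2026) for Muon applied to the full-precision average of $M$ gradients. Our lower-order term carries a dimension factor that theirs does not.

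### 4.3 Divergence above the threshold

**Theorem 4 (Sharpness).** *There is an absolute constant $C_1$ with the following property. For every odd $M$, every $\beta\in[0,1)$ and every $\sigma>0$, there are $n$ and a convex, nonnegative, spectrally smooth $f$ on $\mathbb R^{n\times n}$ with*

$$
\sqrt{M\tau}\,\sup_W\|\nabla f(W)\|_{\max}\le C_1\sigma
$$

*on which SignMuon diverges under the noise $\Sigma=\sigma I$. Precisely, for all $\eta_0,\delta>0$ there is $W_0$ such that each $\eta\in(0,\eta_0]$ gives $f(W_t)\to\infty$ with probability at least $1-\delta$.*

Here $\sigma_\star=\sigma/2$, so the same objective satisfies (1) for any odd worker count up to $(c_0/2C_1)^2M$. For large $M$, a smaller group of workers therefore converges while the larger group diverges. This happens with identical data distributions and symmetric noise.

### 4.4 Separation from signSGD

Take $m=n$, $u=\mathbf 1/\sqrt n$ and $\Sigma=\sigma(I+(n-1)uu^\top)$. Then $\sigma_\star\ge\sigma/3$ and $\nu\le2n^{3/2}\sigma$. SignSGD with majority vote is the update of Section 3.1 with $\beta=0$ and no polar map.

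**Theorem 5 (Separation).** *Fix $n,M,L,\Delta,\sigma$. For all sufficiently large $T$ and every $\eta>0$, some convex objective and starting point satisfy Assumption 1 and (1), while signSGD with majority vote has*

$$
\frac1T\sum_{t<T}\mathbb E\|g_t\|_*^2\ge c\sqrt n\;\nu\sqrt{\frac{L\Delta}{MT}}.
$$

Comparison with Theorem 3(a) shows that, at high accuracy, the local polar step saves a factor $\Omega(n)$ in rounds. Both methods send the same number of bits per round.

### 4.5 Implementation scope

**Proposition 6 (Finite Newton–Schulz).** *Under Assumption 2 and (1), let $\delta\in(0,1)$ and $\Lambda=nMT\|\Sigma\|_{\rm op}/(\sigma(1-\beta)\delta)$. In exact arithmetic, SignMuon with $\lceil C\log\Lambda\rceil$ cubic Newton–Schulz steps and Frobenius scaling reproduces the first $T$ exact-polar updates with probability at least $1-\delta$.*

An odd $M$ avoids ties. Sending ties to $+1$ with eight workers, as Mishra et al. do, gives every vote entry mean $35/128$ at zero gradient. Dropping one vote removes this bias.

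Some structure on the noise is necessary. Appendix C.1 shows that a general Gaussian covariance can cause ascent at arbitrarily small gradients.

## 5 Conclusion

Under Assumption 2, the entrywise signal-to-noise ratio of the vote separates the successes of SignMuon from its counterexamples. Below a constant threshold, the method inherits Muon's expected descent and leading complexity term. Above a larger constant, it can diverge. Our results cover one parameter block, identically distributed workers and Gaussian noise correlated along the shorter dimension. The constants are not optimized and are too conservative to certify a particular training run.

## A The sign–polar comparison

Write $Y=\theta+Z$ and $Q(Y)=\operatorname{polar}(\Sigma Y)$. This appendix uses only two properties of this map: $QQ^\top=I_m$ almost surely, and $Q(YO)=Q(Y)O$ for orthogonal $O$.

### A.1 Entropy and the size of the vote

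**Lemma 7.** *We have $\|\mathbb E\bar S\|_F^2\le4M\mathcal K$ and $\mathbb E\|\bar S\|_{\rm op}^2\le32(5n+M\mathcal K)$.*

*Proof.* Let $A=I+\theta\theta^\top/n$. Let $\mathbb P_0$ be the law under which each worker has $Y=A^{1/2}Z$. The relative entropy of $\theta+Z$ with respect to $A^{1/2}Z$ is

$$
\tfrac12\big[\operatorname{tr}\big(A^{-1}(nI+\theta\theta^\top)\big)-mn+n\log\det A\big]=\mathcal K .
$$

Hence every bounded function $\Phi$ of the $M$ samples satisfies

$$
\mathbb E\Phi\le M\mathcal K+\log\mathbb E_0e^{\Phi}. \tag{2}
$$

For Haar $O\in SO(n)$ and nonnegative functions $F_j$ on the sphere, Barthe et al. (2011) prove

$$
\mathbb E\prod_{j=1}^nF_j(Oe_j)\le\prod_{j=1}^n\big(\mathbb EF_j(Oe_j)^2\big)^{1/2}.
$$

We recall the reason. Evolve $u_j=F_j^2$ by the heat flow on $SO(n)$ and put $P=\prod_ju_j^{1/2}$. The time derivative of $\int P$ is $\int P\,\big(\frac12\sum_j|\nabla\log u_j|^2-\frac14|\sum_j\nabla\log u_j|^2\big)$. It is nonnegative because each coordinate-plane rotation moves only two columns. Integrating one factor at a time extends the inequality to functions of $(O^{(1)}e_j,\dots,O^{(M)}e_j)$ with independent $O^{(p)}$.

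Under $\mathbb P_0$, multiplying each $Q^{(p)}$ on the right by an independent Haar rotation preserves the law. Within one column, the votes are then independent uniform signs. Thus, for every matrix $w$,

$$
\mathbb E_0e^{\langle w,\bar S\rangle}\le\prod_{ij}\cosh(2w_{ij})^{1/2}\le e^{\|w\|_F^2}.
$$

Taking $\Phi=\langle w,\bar S\rangle$ with $w=\mathbb E\bar S/2$ in (2) proves the first claim.

For unit vectors $x,y$, averaging the last bound over $w=z\,xy^\top/2$ with $z$ standard normal gives $\mathbb E_0\exp((x^\top\bar Sy)^2/8)\le\sqrt2$. The spectral norm is at most twice the maximum over two $1/4$-nets, each of size at most $9^n$. Therefore $\mathbb E_0\exp(\|\bar S\|_{\rm op}^2/32)\le\sqrt2\cdot81^n\le e^{5n}$. Now (2) gives the second claim. ∎

### A.2 One entry of a tilted rotation

Let $\varphi_N(x)=\varphi_N(0)(1-x^2/N)_+^{(N-3)/2}$ be the density of $\sqrt N v_1$ for $v$ uniform on $S^{N-1}$.

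**Lemma 8.** *Let $N\ge12$ and $\|F\|_{\rm op}\le N/50$. Let $O\in SO(N)$ have density proportional to $e^{\langle F,O\rangle}$. Then $\|\mathbb EO\|_F\le8\|F\|_F/N$. For unit vectors $a,b$, the variable $x=\sqrt N a^\top Ob$ has density proportional to $\varphi_N(x)e^{\lambda x+\rho(x)}$ for some $\lambda\in\mathbb R$, where*

$$
|\rho(x)|\le\varepsilon x^2,\qquad \varepsilon=\frac{16(\|Fb\|^2+\|F^\top a\|^2)}{N^2}+\frac{64\|F\|_F^2}{N^3}.
$$

*Proof.* In the Frobenius metric, $SO(k)$ has Ricci curvature $(k-2)/4$ (Anderson et al., 2010). The Bakry–Émery criterion says that if the Ricci tensor minus the Hessian of the log-density is at least $N/8$, then

$$
\operatorname{Var}\Phi\le\frac8N\,\mathbb E|\nabla\Phi|^2. \tag{3}
$$

The Hessian of $\langle tF,O\rangle$ is at most $\|F\|_{\rm op}$ for $t\in[0,1]$, so (3) holds for each of these tilts. Consequently

$$
\partial_t\,\mathbb E\langle w,O\rangle=\operatorname{Cov}(\langle w,O\rangle,\langle F,O\rangle)\le8\|w\|_F\|F\|_F/N .
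$$

The Haar mean is zero, which proves the first claim.

Rotate so that $a=b=e_1$. For $(y,z)\in[-1,1]\times[0,1]$, let $R(y,z)=\begin{pmatrix}y&-z\\ z&y\end{pmatrix}\oplus I_{N-2}$. A Haar matrix conditioned on $O_{11}=y$ has the law of $UR(y,\sqrt{1-y^2})V$, where $U,V$ are independent Haar elements of the stabilizer $SO(N-1)$ of $e_1$. With $u=Ue_2$ and $v=V^\top e_2$,

$$
\langle F,UR(y,z)V\rangle=y\xi+z\zeta+\langle F,UR(0,0)V\rangle,\qquad
\xi=F_{11}+u^\top Fv,\quad \zeta=u^\top Fe_1-e_1^\top Fv .
$$

Tilt the law of $(U,V)$ by the exponential of this expression, and call its log-partition function $\psi(y,z)$. Along a geodesic $(Ue^{t\Omega},e^{t\Omega'}V)$, the exponent has second derivative at most $\sqrt2\|F\|_{\rm op}(\|\Omega\|_F+\|\Omega'\|_F)^2$. Since $(N-3)/4-2\sqrt2N/50\ge N/8$, all these tilted laws satisfy (3).

Put $\phi^2=\|Fe_1\|^2+\|F^\top e_1\|^2$. By (3), $\operatorname{Var}\zeta\le8\phi^2/N$. At $z=0$, the map $(U,V)\mapsto(UD,DV)$ with $D=\operatorname{diag}(1,-1,-1,1,\dots,1)$ preserves the law and negates $u$ and $v$. So $u$, $v$ and $\zeta$ have mean zero there. Differentiation in $z$ produces a covariance with $\zeta$. Integrating from $z=0$ gives, on the whole rectangle,

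$$
|\partial_z\psi|=|\mathbb E\zeta|\le8\phi^2/N,\qquad \|\mathbb Eu\|,\ \|\mathbb Ev\|\le8\phi/N .
$$

Applying (3) to each coordinate of $Fv$ gives

$$
\mathbb E\|Fv\|^2\le\|F\,\mathbb Ev\|^2+8\|F\|_F^2/N\le\phi^2+8\|F\|_F^2/N,
$$

and the same bound holds for $F^\top u$. Hence

$$
0\le\partial_y^2\psi=\operatorname{Var}\xi\le\frac8N\,\mathbb E\big(\|Fv\|^2+\|F^\top u\|^2\big)\le\frac{16\phi^2}{N}+\frac{128\|F\|_F^2}{N^2}.
$$

Since $1-\sqrt{1-y^2}\le y^2$, the two derivative bounds yield

$$
\big|\psi(y,\sqrt{1-y^2})-\psi(0,1)-y\,\partial_y\psi(0,1)\big|\le\varepsilon Ny^2 .
$$

The density of $O_{11}$ is proportional to its Haar density times $\exp\psi(y,\sqrt{1-y^2})$. Substituting $y=x/\sqrt N$ completes the proof. ∎

**Lemma 9.** *Let $N\ge12$, and let $x$ have density proportional to $\varphi_N(x)e^{\lambda x+\rho(x)}$ with $|\rho(x)|\le\varepsilon x^2$. For every real $s$,*

$$
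\Big|\mathbb E\operatorname{sign}(s+x)-\frac{\gamma_N}{\sqrt N}(s+\mathbb Ex)\Big|\le C\big(s^2+(\mathbb Ex)^2+\varepsilon\big)+\frac{|s|}{N}.
$$

*Proof.* The left side is at most $1+|s|+|\mathbb Ex|$. We may therefore assume that $|s|$, $|\mathbb Ex|$ and $\varepsilon$ are below any chosen absolute constants.

Write $\mathbb E_0$ for expectation under $\varphi_N$. The even moments of $\varphi_N$ are at most those of a standard Gaussian, and $\mathbb E_0x^2=1$. For $|\lambda|\le1$ and $\varepsilon\le1/8$ we have $|e^{\lambda x+\rho(x)}-1-\lambda x|\le C(\lambda^2+\varepsilon)e^{x^2/4}$. So whenever $|h(x)|\le1+|x|$,

$$
\mathbb Eh=\mathbb E_0h+\lambda\,\mathbb E_0[xh]+O(\lambda^2+\varepsilon), \tag{4}
$$

with an absolute constant. In particular $\mathbb Ex=\lambda+O(\lambda^2+\varepsilon)$.

Fix a small $\lambda_0>0$. For small $\varepsilon$, the values $\lambda=\pm\lambda_0$ give $\pm\mathbb Ex\ge\lambda_0/2$. Since $\mathbb Ex$ increases with $\lambda$ and is small, we must have $|\lambda|\le\lambda_0$. It follows that $|\lambda|\le2|\mathbb Ex|+C\varepsilon$.

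Direct integration gives $\mathbb E_0|x|=\gamma_N/\sqrt N$ and $2\varphi_N(0)=(1-1/N)\,\mathbb E_0|x|$. For $h(x)=\operatorname{sign}(s+x)$ we have $\mathbb E_0h=2\varphi_N(0)s+O(|s|^3)$ and $\mathbb E_0[xh]=\mathbb E_0|x|+O(s^2)$. Inserting these in (4) proves the claim. ∎

### A.3 Proof of Theorem 1

Let $h(Q)=\operatorname{sign}Q-\gamma_nQ$, so that $\|h(Q)\|_1\le2mn$. Let $s_k(\theta)$ be the singular values of $\theta$ and put

$$
\kappa=\sum_k\min\{s_k(\theta)^2,n\}\le3\mathcal K .
$$

We first prove

$$
\|\mathbb Eh(Q)\|_1\le C\kappa. \tag{5}
$$

**Very small signals.** The function $H(t)=\mathbb Eh(Q(t\theta+Z))$ is odd, and $H'(0)=\mathbb E[h(Q(Z))\langle\theta,Z\rangle]$. Replace $Z$ by $ZO$ with $O$ Haar in $O(n)$. For unit vectors $a,b$, invariance under their stabilizers gives

$$
\mathbb E[h(a^\top Ob)\,O]=\mathbb E[v_1h(v_1)]\,ab^\top=0,
$$

by the definition of $\gamma_n$. Taking $a$ to be a row of $Q(Z)$ and $b=e_j$ shows that $H'(0)=0$.

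Differentiating the Gaussian density three times gives $\|H'''(t)\|_1\le2\sqrt6\,mn\|\theta\|_F^3$. Hence $\|H(1)\|_1\le n^2\|\theta\|_F^3$, which proves (5) when $\|\theta\|_F\le n^{-2}$.

In the remaining case $\kappa\ge n^{-4}$. Since $\|h\|_1\le2mn$, we may then assume $n\ge24$. We may also discard the event $\|Z\|_{\rm op}>4\sqrt n$, which has probability at most $e^{-2n}$.

**Resampling outside the large singular directions.** Let $\Pi$ project onto the right singular vectors of $\theta$ whose singular values exceed $\sqrt n/500$. Put $r=\operatorname{rank}\Pi$, $\Pi_\perp=I-\Pi$ and $\theta_0=\theta\Pi_\perp$. Then $nr\le C\kappa$ and $\|\theta_0\|_F^2\le\kappa$. If $r\ge n/2$, then (5) is trivial. So assume $N=n-r>n/2$.

Let $\mathbb G\cong SO(N)$ be the rotations that fix the range of $\Pi$ pointwise. The density of $Y$ is $e^{\langle\theta_0,Y\rangle}$ times a function invariant under right multiplication by $\mathbb G$. Given $Y$, draw $O\in\mathbb G$ with density proportional to $e^{\langle\theta_0,YO\rangle}$. This resamples $Y$ from its conditional law on its orbit, so $Q(Y)O$ has the law of $Q(Y)$.

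Condition on $Y$. On $\ker\Pi$, the rotation $O$ has the law in Lemma 8 with $F=\Pi_\perp Y^\top\theta_0$. Since $\|Y\Pi_\perp\|_{\rm op}\le5\sqrt n$,

$$
\|F\|_{\rm op}\le n/100\le N/50,\qquad \|F\|_F^2\le25n\kappa .
$$

Write $(QO)_{ij}=s_{ij}+a_i^\top Ob_j$, where $s_{ij}=(Q\Pi)_{ij}$, $a_i=\Pi_\perp Q^\top e_i$ and $b_j=\Pi_\perp e_j$. Put

$$
w_{ij}=a_i^\top\mathbb E[O\mid Y]\,b_j,\qquad p_i=1-\|a_i\|^2,\qquad q_j=1-\|b_j\|^2 .
$$

Then $\sum_{ij}s_{ij}^2=\sum_ip_i\le r$ and $\sum_jq_j=r$. Lemma 8 gives $\sum_{ij}w_{ij}^2\le C\kappa/n$.

**Summing the entrywise errors.** We claim that

$$
\big|\mathbb E[h(QO)_{ij}\mid Y]\big|\le C\Big(ns_{ij}^2+nw_{ij}^2+p_i+q_j+\frac rn+\frac{|s_{ij}|}{\sqrt n}+\frac{\|Fb_j\|^2+\|F^\top a_i\|^2}{n^2}+\frac{\|F\|_F^2}{n^3}\Big). \tag{6}
$$

The left side is at most $1+\sqrt n|s_{ij}+w_{ij}|$, so (6) holds when $p_i+q_j>1/2$.

Otherwise $t=\|a_i\|\|b_j\|$ satisfies $t\ge1-p_i-q_j\ge1/2$. Apply Lemmas 8 and 9 with $x=\sqrt Na_i^\top Ob_j/t$ and $s=\sqrt Ns_{ij}/t$. They show that the conditional mean of the sign is $\gamma_N(s_{ij}+w_{ij})/t$, up to the right side of (6).

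It remains to replace $\gamma_N/t$ by $\gamma_n$. The number $\gamma_k$ equals $\sqrt{2/\pi}$ times the mean length of a standard Gaussian vector in $\mathbb R^{k+1}$. It is therefore increasing, with $\gamma_{k+2}/\gamma_k=(k+2)/(k+1)$, so $0\le\gamma_{k+1}-\gamma_k\le k^{-1/2}$. Hence

$$
|\gamma_N/t-\gamma_n|\le C\sqrt n\,(p_i+q_j+r/n).
$$

Multiplying by $|s_{ij}+w_{ij}|$ and using the arithmetic–geometric mean inequality proves (6).

Now sum (6) over $i$ and $j$. We have $\sum_j\|Fb_j\|^2\le\|F\|_F^2$ and $\sum_i\|F^\top a_i\|^2\le\|F\|_F^2$, and also $\sum_{ij}|s_{ij}|/\sqrt n\le\sqrt{mr}\le nr$. The total is at most $C(nr+\kappa+\|F\|_F^2/n)\le C\kappa$. This proves (5).

**The majority vote.** Let $\mu=\mathbb E\operatorname{sign}Q$. Then $\mathbb E\bar S_{ij}=\Psi(\mu_{ij})$, where $\Psi(0)=0$ and $\Psi'(x)=\alpha_M(1-x^2)^{(M-1)/2}$. Thus

$$
|\Psi(x)-\alpha_Mx|\le\alpha_M|x|\min\{1,Mx^2\}\le Mx^2 .
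$$

Lemma 7 with one worker gives $\|\mu\|_F^2\le4\mathcal K$. Together with (5), this proves the first bound of Theorem 1. The second is in Lemma 7. ∎

## B Alignment and stationarity

### B.1 Muon's descent dominates the error

Define $P=(gg^\top+n(\Sigma+\bar\sigma I)^2)^{1/2}$ and $d=\operatorname{tr}(g^\top P^{-1}g)$.

**Lemma 10.** *We have*

$$
\langle g,\mathbb EQ\rangle\ge\frac d{32},\qquad \mathcal K\le\frac{\sqrt n\,d}{\sigma_\star},\qquad \|g\|_*^2\le d\,(\|g\|_*+2\nu).
$$

*Proof.* Since $\langle g+\Sigma Z,Q\rangle=\|g+\Sigma Z\|_*$ and $\|Q\|_{\rm op}\le1$,

$$
\langle g,\mathbb EQ\rangle\ge\mathbb E\|g+\Sigma Z\|_*-\mathbb E\|\Sigma Z\|_* . \tag{7}
$$

Write $\Sigma Z=HQ_0$ in polar form. The factor $Q_0$ is uniform and independent of $H$. Also $(\mathbb EH)^2\preceq\mathbb EH^2=n\Sigma^2$, so $\mathbb EH\preceq\sqrt n\,\Sigma$. Put

$$
B=P^{-1}g/8,\qquad \Omega=Q_0^\top B-B^\top Q_0,\qquad Q'=Q_0(I+\Omega+\Omega^2).
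$$

The matrix $\Omega$ is skew-symmetric with norm at most $1/4$. Since $|1+i\omega-\omega^2|\le1$ for $|\omega|\le1$, we have $\|Q'\|_{\rm op}\le1$.

Note that $Q_0\Omega=B-Q_0B^\top Q_0$ and $\mathbb E[Q_0B^\top Q_0]=B/n$. The other terms of $Q'$ are odd in $Q_0$. Therefore

$$
\mathbb E\langle g,Q'\rangle=(1-1/n)\langle g,B\rangle\ge d/16 .
$$

Next, $\mathbb E[(Q_0\Omega)(Q_0\Omega)^\top]\preceq2BB^\top+2\|B\|_F^2I/n$. Using $P\succeq\sqrt n(\Sigma+\bar\sigma I)$, we get

$$
\mathbb E\big[\|\Sigma Z\|_*-\langle\Sigma Z,Q'\rangle\big]=\mathbb E\operatorname{tr}\big(H(Q_0\Omega)(Q_0\Omega)^\top\big)\le2\operatorname{tr}(B^\top PB)=d/32 .
$$

Testing the first nuclear norm in (7) against $Q'$ proves the first claim.

For $t\in(0,1]$, let $A_t=n\Sigma^2+t\,gg^\top$. Then $A_t\succeq n\sigma^2I$ and $A_t\succeq t(\sigma_\star/\sigma)^2P^2$. Operator monotonicity of the square root gives

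$$
A_t^{-1}\preceq\frac{A_t^{-1/2}}{\sigma\sqrt n}\preceq\frac{P^{-1}}{\sigma_\star\sqrt{nt}} .
$$

The second claim follows from $\mathcal K=\frac n2\int_0^1\operatorname{tr}(g^\top A_t^{-1}g)\,dt$.

Finally, Cauchy–Schwarz gives $\|g\|_*^2\le d\operatorname{tr}P$. The trace of $P$ is the nuclear norm of the block matrix $[\,g,\ \sqrt n(\Sigma+\bar\sigma I)\,]$, which is at most $\|g\|_*+2\nu$. ∎

*Proof of Theorem 2.* By Theorem 1 and Lemma 10,

$$
\big|\langle g,\mathbb E\bar S-\alpha_M\gamma_n\mathbb EQ\rangle\big|\le CM\|g\|_{\max}\mathcal K\le CM\sqrt n\,\frac{\|g\|_{\max}}{\sigma_\star}\langle g,\mathbb EQ\rangle .
$$

Divide by $\alpha_M\gamma_n\langle g,\mathbb EQ\rangle$ and use $\alpha_M\gamma_n\ge\sqrt{Mn}/2$. ∎

### B.2 Proof of Theorem 3

Suppose $\sqrt M\|g\|_{\max}\le c_0\sigma_\star$. Then $\|g\|_*\le m\sqrt n\,\sigma\le\nu$. Theorem 2 and Lemma 10 give an absolute $c_1>0$ with

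$$
\langle g,\mathbb E\bar S\rangle\ge c_1\sqrt M\Big(\frac{\sqrt n\,\|g\|_*^2}{\nu}+\sigma_\star\mathcal K\Big). \tag{8}
$$

**Part (a).** Smoothness gives $f(W_{t+1})\le f(W_t)-\eta\langle g_t,\bar S_t\rangle+\frac12L\eta^2\|\bar S_t\|_{\rm op}^2$. Apply (8) and Lemma 7 conditionally on $W_t$. If $\eta\le c_1\sigma_\star/(16L\sqrt M)$, the terms containing $\mathcal K$ have a nonpositive sum. Telescoping yields

$$
\frac1T\sum_{t<T}\mathbb E\|g_t\|_*^2\le\frac{\nu}{c_1\sqrt{Mn}}\Big(\frac{\Delta}{\eta T}+80L\eta n\Big).
$$

Substituting the stated $\eta$ proves (a).

**Part (b).** Here $O(\cdot)$ may depend on all parameters except $T$. Take $T\ge3$, and note that $\beta^k\le1/T$. Fix $s<T$, put $t=s+k$, and condition on the history $\mathcal F_s$ before round $s$. Then

$$
X_{t+1}^{(p)}=(1-\beta)\sum_{j=s}^t\beta^{t-j}\widetilde G_j^{(p)},
$$

where $\widetilde G_j^{(p)}=G_j^{(p)}$ for $j<t$ and $\widetilde G_t^{(p)}=G_t^{(p)}+\beta^{k+1}X_s^{(p)}/(1-\beta)$.

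Compare these variables with independent copies of $g_s+\Sigma Z$. By the chain rule, the conditional relative entropy $R_s$ satisfies

$$
\mathbb ER_s=\frac12\sum_{p,j}\mathbb E\big\|\Sigma^{-1}\big(\mathbb E[\widetilde G_j^{(p)}\mid\mathcal F_j]-g_s\big)\big\|_F^2=O(k^3\eta^2+T^{-2})=O(k^2/T).
$$

We used $\|g_j-g_s\|_F\le L\eta k\sqrt{mn}$ and the bound $\mathbb E\|X_s^{(p)}\|_F^2=O(1)$, which follows from (1).

Under the comparison law, each momentum is a positive multiple of $g_s+\Sigma Z/\sqrt{\tau'}$, where

$$
\tau'=\tau\,\frac{1-\beta^{k+1}}{1+\beta^{k+1}}\in[\tau/2,\tau].
$$

By (1), inequality (8) applies with the noise matrix $\Sigma/\sqrt{\tau'}$. Let $\mathcal K_s$ be the corresponding log-determinant. Pinsker's inequality transfers (8) and Lemma 7 to the true law:

$$
\begin{aligned}
\mathbb E[\langle g_s,\bar S_t\rangle\mid\mathcal F_s]&\ge c_1\sqrt M\Big(\frac{\sqrt{n\tau'}\,\|g_s\|_*^2}{\nu}+\frac{\sigma_\star\mathcal K_s}{\sqrt{\tau'}}\Big)-\|g_s\|_*\sqrt{2mnR_s},\\
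\mathbb E[\|\bar S_t\|_{\rm op}^2\mid\mathcal F_s]&\le160n+32M\mathcal K_s+mn\sqrt{2R_s}.
\end{aligned}
$$

Smoothness, applied both to the step and to $g_t-g_s$, gives

$$
f(W_{t+1})\le f(W_t)-\eta\langle g_s,\bar S_t\rangle+L\eta^2\sum_{j=s}^t\|\bar S_j\|_{\rm op}\|\bar S_t\|_{\rm op}.
$$

Sum over $s<T$. The last terms total at most $L\eta^2(k+1)\sum_{j<T+k}\|\bar S_j\|_{\rm op}^2$. For $j<k$ we use $\|\bar S_j\|_{\rm op}^2\le mn$, and (1) gives $f(W_k)\le f(W_0)+O(k\eta)$. Since $k\eta\to0$, the terms containing $\mathcal K_s$ have a nonpositive sum for large $T$.

With $x=T^{-1}\sum_{s<T}\mathbb E\|g_s\|_*^2$, we obtain

$$
\frac{c_1\sqrt{Mn\tau'}}{\nu}\,x\le\frac{\Delta}{\eta T}+160Ln\eta(k+1)+O\Big(k\sqrt{\frac xT}+\frac{k^2}{T}\Big).
$$

Young's inequality absorbs the term in $\sqrt x$. The bound $(k+1)/\tau\le3\log T$ then proves (b). ∎

## C Lower bounds

### C.1 Proof of Theorem 4

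**A noiseless example.** We start from an ascent example of the kind found by Smirnova and Kravatskiy (2026). Let $v=(9,9,1,1,1)^\top$ and $x=(-1,-1,6,6,6)^\top$, and put

$$
O=I-\tfrac{2}{165}vv^\top,\qquad B=O(I+xx^\top)=O+xx^\top .
$$

Then $B$ is invertible, $\operatorname{polar}B=O$ has no zero entry, and $\operatorname{sign}O=2I-\mathbf 1\mathbf 1^\top$. Moreover,

$$
\langle B,\operatorname{sign}O\rangle=\|O\|_1-36\le5\sqrt5-36<0 .
$$

**Ascent with small entries.** Let $\Sigma=I$. We construct $g$ with $\|g\|_{\max}\le C/\sqrt M$ and $\langle g,\mathbb E\bar S\rangle<0$. Take $n=5q$ and $g=\lambda q^{-1/2}B\otimes J$, where $J$ is the $q\times q$ all-ones matrix. Permutations within blocks show that

$$
\mathbb EQ=q^{-1}A\otimes J,\qquad \mathbb E\operatorname{sign}Q=\mu\otimes J
$$

for some $5\times5$ matrices $A$ and $\mu$, with $\|A\|_{\rm op}\le1$.

Let $\Pi=I_5\otimes J/q$, a projection of rank 5. Passing to diagonal blocks does not increase the nuclear norm, so

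$$
\|g+Z\|_*\ge\|g+\Pi Z\Pi\|_*+\|\Pi_\perp Z\Pi_\perp\|_*\ge\|g+\Pi Z\Pi\|_*+\|Z\|_*-10\|Z\|_{\rm op}.
$$

By (7) and Jensen's inequality, $\langle g,\mathbb EQ\rangle\ge\|g\|_*-20\sqrt n$. Dividing by $\lambda\sqrt q$ gives $\langle B,A\rangle\ge\|B\|_*-45/\lambda$.

The matrix $O$ is the unique maximizer of $\langle B,\cdot\rangle$ on the spectral unit ball. By compactness, we can fix an absolute $\lambda$ such that, for every $q$,

$$
\operatorname{sign}(O_{ij})A_{ij}\ge\omega:=\tfrac12\min_{ij}|O_{ij}| .
$$

For this $\lambda$ we have $\mathcal K=O(q)$. Theorem 1 with one worker gives $\mu=\gamma_nA/q+O(1/q)$. Thus $\operatorname{sign}(O_{ij})\mu_{ij}\ge\omega/\sqrt q$ for all $q$ above an absolute $q_0$.

By Hoeffding's inequality, each vote entry disagrees with $(\operatorname{sign}O)\otimes J$ with probability at most $e^{-M\omega^2/(2q)}$. Choose $q=\lfloor M/C_2\rfloor$ with $C_2$ a large absolute constant. If $q\ge q_0$, then $\langle g,\mathbb E\bar S\rangle<0$ and $\|g\|_{\max}\le C/\sqrt M$. For the finitely many remaining $M$, take $n=5$ and let $g$ be a large constant multiple of $B$.

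**Divergence.** Multiply $g$ by $\sigma/\sqrt\tau$ and set $\Sigma=\sigma I$. Let $V_\ell$ be the Huber function with $V_\ell(0)=0$ and $V_\ell'(y)=\max\{-\ell,\min\{y,\ell\}\}$. Set $f(W)=V_1(\langle g,W\rangle)$. This objective has all the stated properties, and its gradient equals $g$ wherever $\langle g,W\rangle\ge1$.

Consider the run with constant gradient $g$. Its momenta form a stable Gaussian autoregression whose stationary law is that of $g+\sigma Z/\sqrt\tau$ for each worker. The ergodic theorem for this Harris recurrent chain shows that $t^{-1}\sum_{j<t}\langle g,\bar S_j\rangle$ converges almost surely to a negative constant. So the partial sums tend to $-\infty$ and have a finite supremum $\xi$, whose law does not depend on $\eta$ or $W_0$.

Choose $W_0$ so that $\langle g,W_0\rangle\ge1+\eta_0\xi$ with probability at least $1-\delta$. On this event the run on $f$ coincides with the constant-gradient run, and $f(W_t)\to\infty$. ∎

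**General Gaussian noise.** Consider the noise $zB+\varepsilon Z$ with an independent standard normal scalar $z$, and the gradient $tB$. At $t=0$, the expected sign vanishes. The derivative in $t$ of its inner product with $B$ is

$$
\mathbb E\big[z\,\langle B,\operatorname{sign}\operatorname{polar}(zB+\varepsilon Z)\rangle\big].
$$

This tends to $\sqrt{2/\pi}\,\langle B,\operatorname{sign}O\rangle<0$ as $\varepsilon\to0$. So for small fixed $\varepsilon$, one worker's expected step ascends at every sufficiently small $t>0$.

### C.2 Proof of Theorem 5

As is usual for lower bounds on a fixed method, we treat small and large steps separately. In this subsection $\bar S$ is the signSGD vote. Each noise entry has variance between $n\sigma^2$ and $2n\sigma^2$. Hence $\mathbb E\bar S_{ij}$ has the sign of $g_{ij}$, and

$$
|\mathbb E\bar S_{ij}|\le\frac{\sqrt M\,|g_{ij}|}{\sigma\sqrt n}. \tag{9}
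$$

Set $\eta_*=\sqrt{\Delta/(LnT)}$ and $\epsilon^2=\frac14n^2\sigma\sqrt{L\Delta/(MT)}$. It suffices to prove the lower bound $\epsilon^2/16$. Both objectives below are $L$-smooth and have gradient entries at most $\epsilon/n$ in absolute value. They satisfy (1) for large $T$.

**Small steps.** For $\eta\le\eta_*$, let $f(W)=(n^2/L)\,V_{\epsilon/n}(L\operatorname{tr}W/n^2)$. Start with $\operatorname{tr}W_0=x_0:=n\Delta/\epsilon$, so that $f(W_0)\le\Delta$.

By (9), the accumulated drift of $\operatorname{tr}W_t$ over $T$ steps is at most $T\eta_*\sqrt M\epsilon/(\sigma\sqrt n)=x_0/4$. Its martingale part has variance at most $T\eta_*^2n^2=n\Delta/L$, while $x_0\to\infty$ as $T\to\infty$. For large $T$, each $t<T$ therefore has $\operatorname{tr}W_t\ge x_0/2\ge n\epsilon/L$ with probability at least $1/2$. On that event $\|g_t\|_*=\epsilon$.

**Large steps.** For $\eta>\eta_*$, put $L'=L\eta_*/\eta$, $\ell=\epsilon/\sqrt n$ and $y_j=L'u^\top We_j$. Let $f(W)=\sum_jV_\ell(y_j)/L'$ and $W_0=0$. Then $\|\nabla f\|_*^2=\sum_jV_\ell'(y_j)^2$.

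Fix a column $j$ and drop its index. It evolves as $y_{t+1}=y_t-h\xi_t$, where $h=L\eta_*$, $\xi_t=u^\top\bar S_te_j$ and $|\xi_t|\le\sqrt n$. By (9), the conditional mean of $\xi_t$ has the sign of $y_t$ and magnitude at most $\sqrt M|V_\ell'(y_t)|/(\sigma\sqrt n)$. It follows that $\mathbb Ey_T^2\le Th^2n=L\Delta$, and so $\mathbb EV_\ell(y_T)\le\ell\sqrt{L\Delta}$.

The variables $z_p=u^\top Z^{(p)}e_j$ are independent standard normals. Each has correlation at least $1/\sqrt2$ with every noise entry of worker $p$ in column $j$. At zero gradient this gives $\mathbb E[\xi z_p]\ge\sqrt n\,\alpha_M/(M\sqrt\pi)$, and Bessel's inequality gives $\mathbb E\xi^2\ge n/(2\pi)$. By continuity in the gradient, $\mathbb E[\xi_t^2\mid W_t]\ge n/8$ for large $T$.

For large $T$ we also have $h\sqrt n\le\ell/2$, so

$$
V_\ell(y-h\xi)\ge V_\ell(y)-hV_\ell'(y)\xi+\tfrac12h^2\xi^2\,\mathbf 1\{|y|\le\ell/2\}.
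$$

The indicator is at least $1-4V_\ell'(y)^2/\ell^2$. Let $x=T^{-1}\sum_{t<T}\mathbb EV_\ell'(y_t)^2$. Taking expectations and summing gives

$$
\ell\sqrt{L\Delta}\ \ge\ -\frac{Th\sqrt M}{\sigma\sqrt n}\,x+\frac{L\Delta}{16}\Big(1-\frac{4x}{\ell^2}\Big)=L\Delta\Big(\frac1{16}-\frac{x}{2\ell^2}\Big).
$$

Since $\ell\to0$, we get $x\ge\ell^2/16$ for large $T$, uniformly in $\eta$. Summing over the $n$ columns gives $\epsilon^2/16$. ∎

## D Finite Newton–Schulz iteration

*Proof of Proposition 6.* Follow the exact-polar run. Given the past, $X=X_{t+1}^{(p)}/(1-\beta)$ has the form $\Sigma(\theta+Z)$. By (1),

$$
\mathbb E\|\theta\|_F^2\le\mathbb E\|\theta+Z\|_F^2\le2n^2/(1-\beta)^2 .
$$

For a large absolute $C'$, each of the following bounds fails with probability at most $\delta/(3MT)$.

1. $\|X\|_F\le\sigma\Lambda^{C'}$, by Markov's inequality.
2. $s_{\min}(X)\ge\sigma\Lambda^{-C'}$. Each row of $\theta+Z$ lies within distance $a$ of the span of the others with probability at most $a$. The least singular value of $\theta+Z$ is at least $m^{-1/2}$ times the least such distance.
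3. $\min_{ij}|(\operatorname{polar}X)_{ij}|\ge e^{-\Lambda^{C'}}$. Under the one-worker law $\mathbb P_0$ of Lemma 7, the failure event $E$ has probability at most $n^3e^{-\Lambda^{C'}}$. Given the past, (2) yields $\mathbb P(E)\le(\mathcal K+\log2)/\log(1/\mathbb P_0(E))$, and $\mathcal K\le\|\theta\|_F^2/2$.

The cubic solver bound of Mishra et al. (2026) states that, after $K$ steps with Frobenius scaling, the spectral-norm error is at most $(1-s_{\min}(X)^2/\|X\|_F^2)^{2^K}$. On the three events above, this is smaller than the magnitude of every entry of $\operatorname{polar}X$ once $K\ge C\log\Lambda$. All signs then agree. A union bound over workers and rounds completes the proof. ∎
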